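# Order Preservation in Graphon Mixtures: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphon mixture joins a dense random graph to a random forest of stars, giving a network with both communities and hubs. Kandanaarachchi and Ong showed that the largest degrees of a sparse mixture belong to the hubs, in the order of their masses. We give a half-page proof of this Order Preserving Property, using Markov's inequality once and one union bound over the nodes. The proof treats finitely and infinitely many hubs together, allows equal masses, and gives explicit constants. We then derive guarantees for predicting degrees and for estimating the graphon of the sparse part.

## 1 Introduction

Sampling from a non-zero graphon produces dense graphs, whereas many observed networks are sparse and have a few nodes of very high degree. Kandanaarachchi and Ong (2025), cited below as [KO], model such networks with two graphons. A graphon $W$ supplies a dense graph, a disjoint clique graphon $U$ supplies a forest of stars, and random edges join the two.

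The main result of [KO] is the Order Preserving Property, their Proposition 4.1. It says that, with high probability, the $j$th largest degree of a sparse mixture belongs to the hub with the $j$th largest mass. This ties the observed degrees to the hidden graphon $U$, and their estimators rest on it.

The original proof uses three lemmas on means and variances and three lemmas comparing individual degrees. It then multiplies the probabilities of the comparisons, with a separate case when further hubs are present. We instead bound the errors of all degrees simultaneously. The variances of the star sizes sum to at most the number of star edges, however many stars there are, and the join is unlikely to put many edges on any node. The order then follows deterministically, so dependence between comparisons never has to be considered.

This paper makes three contributions: (1) a short, self-contained proof of the Order Preserving Property, with a bound that implies the original one; (2) an exponential version of the bound, and consequences for estimation; (3) examples showing how ties must be read, and that three subsidiary error bounds in [KO] need additional terms. Proofs are in the Appendix. The whole proof of the main theorem is Appendix A.

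## 2 Line graph limits and mass-partitions

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. The random graph $\mathbb G(d,W)$ is obtained from independent uniform points $x_1,\dots,x_d\in[0,1]$ by including each edge $uv$ independently with probability $W(x_u,x_v)$.

### 2.1 From cliques to stars

**Definition 2.1 (Mass-partition).** A mass-partition is a sequence $\mathbf p=(p_1,p_2,\dots)$ with $p_1\ge p_2\ge\dots\ge0$ and $\sum_jp_j=1$. Its non-zero entries are called partitions. Its disjoint clique graphon is $U=\sum_j\mathbf 1_{I_j\times I_j}$, where the $I_j\subseteq[0,1]$ are disjoint intervals of lengths $p_j$.

Sampling $\mathbb G(m,U)$ amounts to giving $m$ points independent labels with law $\mathbf p$ and making a clique of each label class. This is the paintbox construction of Kingman (1978). A clique on $x$ nodes is the line graph of a star with $x$ edges. The inverse line graph of $\mathbb G(m,U)$ is therefore a forest of stars whose sizes are the label counts.

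### 2.2 Related work

Janson (2016) identified limits of line graphs with disjoint clique limits and described them by mass-partitions. Kandanaarachchi and Ong (2024) used line graph limits to model sparse graphs. Holden and Ruiz (2026) pass from convergence of normalized degrees to convergence of line graphs and spectra in the bipartite case. The only earlier proof of the Order Preserving Property that we know is the one in [KO].

Finding planted nodes by their degrees is an old idea; see Kučera (1995) for cliques. Andreis, Avena, Hazra and Matteini (2026, Section 6) use uniform concentration of degrees to show that the top degrees follow the top weights in a heavy-tailed inhomogeneous random graph.

Our two tools are also standard. Summing variances over all labels gives the dimension-free bound for learning a discrete distribution (Waggoner, 2015; Canonne, 2020). Our bound for the join is the usual maximum-load argument for balls in bins (Mitzenmacher and Upfal, 2005, Chapter 5). What we add is the reduction of the theorem to these two estimates, both of which we prove.

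## 3 Mixtures of stars and dense graphs

We suppress the sequence index $i$, writing $d$ and $m$ for the quantities $n_{d_i}$ and $m_{s_i}$ of [KO].

### 3.1 The model

**Definition 3.1 ($(U,W)$-mixture).** Fix a graphon $W$, a mass-partition $\mathbf p$ with graphon $U$, and a constant $c\ge0$. For positive integers $d$ and $m$, build a graph $G$ as follows.

1. **Dense part.** Sample $\mathbb G(d,W)$, and let $m_d$ be its number of edges.
2. **Sparse part.** Independently draw $m$ labels from $\mathbf p$, and let $X_j$ count the labels equal to $j$. For each $j$ with $X_j\ge1$, form a star with hub $h_j$ and $X_j$ leaves. This forest has $n_s\ge m$ nodes.
3. **Join.** Given the two parts, add $M=\lfloor c\,m_d\rfloor\le cd^2/2$ independent random edges, each with two distinct ends. A new edge contains the node $v$ with probability $\pi_v$, which equals $a_1/d$ on the dense part and $a_2/n_s$ on the sparse part. Here $a_1,a_2\ge0$ are constants, and necessarily $a_1+a_2=2$.

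Step 3 is the joining rule of [KO] in the binomial form used in their proofs (their Lemma B.1). The case $c=0$ is the disjoint union. Degrees count repeated edges. Appendix A applies unchanged if repeated edges are merged, or if the new edges are uniform pairs across the two parts drawn without replacement.

Along a mixture sequence, $d$ and $m$ strictly increase. As in the proofs of [KO], the sequence is **sparse** if $d/m\to0$. For $W\ne0$ this is equivalent to vanishing edge density. For $W=0$ the dense nodes remain isolated, so Theorem 4.2 covers that case at any growth rate, with $d$ replaced by $1$.

### 3.2 Degrees and weights

Let $n=d+n_s$. Write $D_1\ge D_2\ge\cdots$ for the degrees of $G$, padded with zeros, and put $q_j=\deg h_j$. If $X_j=0$, we regard $h_j$ as an isolated dummy node that is not counted in $n$.

Give $h_j$ the **weight** $w(h_j)=p_j$, and give every other node weight $0$. Let $J_v$ be the number of new edges at $v$, and set

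$$A=\sup_j|X_j-mp_j|,\qquad B=\max_vJ_v,\qquad \Delta=A+B+d .$$

## 4 The top-$k$ degrees of sparse mixtures

The first statement says that every degree is close to $m$ times the weight of its node.

**Lemma 4.1.** *Every node $v$ satisfies*

$$|\deg v-m\,w(v)|\le\Delta. \tag{1}$$

*If $d\le m$ and $t>0$, then*

$$P(A\ge t)\le \frac m{t^2},\qquad\text{and}\qquad P(B\ge t)\le d\,2^{-t}\ \text{ when } t\ge6cd. \tag{2}$$

Suppose that $p_k>0$. Let $\mathcal O_k$ be the event that

$$q_j=D_j\qquad\text{for } j=1,\dots,k,$$

after hubs of equal mass have been listed in decreasing order of degree. This relisting has no effect on the event when $p_1>\dots>p_{k+1}$. That is the case addressed by the proof in [KO], whose Lemma C.1 assumes unequal masses. With ties, the relisting cannot be omitted (Example 7.1).

Let $\gamma$ be the smallest positive difference $p_j-x$ with $j\le k$ and $x\in\{0,p_1,p_2,\dots\}$. It exists because $p_k>0$ and $p_j\downarrow0$.

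**Theorem 4.2 (Order Preserving Property).** *Let $W$ be any graphon, and let $\mathbf p$ have at least $k$ partitions, possibly infinitely many. If $\gamma m/6\ge\max(1,6c)\,d$, then*

$$P(\mathcal O_k)\ge1-\frac{36}{\gamma^2m}-m\,2^{-\gamma m/6}. \tag{3}$$

*Consequently, for every sparse mixture sequence there are constants $c_1,c_2,c_3>0$ such that*

$$P(\mathcal O_k)\ge\Big(1-\frac{c_1}m\Big)^k\Big(1-e^{-c_2m^2/d^2}-e^{-c_3m}\Big). \tag{4}$$

Inequality (4) is Proposition 4.1 of [KO]. The remaining results are supplements and play no part in its proof. The first makes the failure probability exponentially small.

**Proposition 4.3.** *For $0<t\le2m$ we have $P(A\ge t)\le2e^{-t^2/(4m)}$. Hence the term $36/(\gamma^2m)$ in (3) can be replaced by $2e^{-\gamma^2m/144}$.*

Next, let $G'$ be a test graph from the same sequence, and mark its quantities with primes. The predictor of [KO] for its $\ell$th largest degree is $D_\ell\,n'/n$.

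**Corollary 4.4.** *Along a sparse sequence, $n/m\to1$ in probability and*

$$\sup_r\Big|\frac{D_r}m-p_r\Big|\le\frac\Delta m=O_P\Big(\frac1{\sqrt m}+\frac dm\Big). \tag{5}$$

*With $\rho=n'm/(nm')$,*

$$\frac{|D_\ell\,n'/n-\mathbb E q'_\ell|}{m'}\le p_\ell|1-\rho|+\rho\,\frac\Delta m+c\Big(\frac{d'}{m'}\Big)^2. \tag{6}$$

The right side of (6) tends to zero in probability as both graphs grow. Lemma 4.2 of [KO] keeps only a multiple of the first term, which is not enough (Example 7.2).

## 5 Estimating $U$ with finitely many partitions

When there are exactly $k$ hubs, [KO] find $k$ from the largest gap between log degrees, disregarding small degrees. Following their Lemma D.4, we take "small" to mean below a fixed multiple of $d$. Their continuity assumption on the degree function of $W$ is not needed.

**Proposition 5.1.** *Consider a sparse sequence with exactly $k$ partitions. Fix $\xi>0$ and put $D_r^*=\max(D_r,\xi d)$. Almost surely, for all sufficiently late graphs, the gap $\log D_r^*-\log D_{r+1}^*$ has its unique maximum at $r=k$.*

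Deleting the small degrees, instead of raising them to $\xi d$, gives the same maximizer provided $D_{k+1}$ is retained.

The masses are estimated by normalizing the hub degrees. The next bounds concern the exact moments, with no Taylor approximation.

**Proposition 5.2.** *Consider a sparse sequence with exactly $k$ partitions, and let $R_j=q_j/(q_1+\dots+q_k)$ for $j\le k$. Then*

$$|\mathbb ER_j-p_j|\le ck\,\frac{d^2}{m^2},\qquad \operatorname{Var}R_j=O(1/m).$$

The variance bound is that of Proposition 5.4 of [KO]. Their bias bound $O(1/m)$ follows if $c=0$ or $d^2=O(m)$, but it fails in general (Example 7.3).

## 6 Estimating $U$ with infinitely many partitions

With infinitely many hubs, one must decide how many degrees to keep. In [KO] the cut-off comes from fitting two regression lines. Corollary 4.4 suggests a simpler rule. Let $\hat k$ be the first $r$ with $D_1+\dots+D_r\ge n$, or $\hat k=n$ if there is none. Set

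$$\hat p_j=\frac{D_j}{D_1+\dots+D_{\hat k}}\quad(j\le\hat k),\qquad \hat p_j=0\quad(j>\hat k).$$

**Proposition 6.1.** *For every sparse sequence, with finitely or infinitely many partitions, $\mathbb E\sum_j|\hat p_j-p_j|\to0$.*

Thus the degrees alone determine $U$ in the limit. This is a substitute for Proposition 6.2 of [KO], whose bias bound fails (Example 7.4). We make no claim about the consistency or variance of their regression-based estimator.

## 7 Examples

**Example 7.1 (Ties).** Take $c=0$, $\mathbf p=(\frac12,\frac12)$ and $m$ odd. With labels fixed in advance, $q_1=D_1$ forces $X_1>X_2$, which has probability $\frac12$. So (4) is false unless hubs of equal mass may be relisted.

**Example 7.2 (Prediction).** Take $c=0$, $\mathbf p=(\frac23,\frac13)$, $d=i$ and $m=i^3$, and test on the next graph in the sequence. Then $|1-\rho|=O(i^{-2})$. For $\ell=1$, with probability tending to one, the left side of (6) is $|X_1/m-\frac23|+O(i^{-2})$. By the central limit theorem this has order $i^{-3/2}$. So for any fixed $C$, the probability that it is at most $C|1-\rho|$ tends to zero.

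**Example 7.3 (Bias from the join).** Take $W\equiv\frac12$, $c>0$, $\mathbf p=(\frac23,\frac13)$, $d=i^2$ and $m=i^3$. Let each new edge be a uniform pair across the two parts, and put $S=J_{h_1}+J_{h_2}$. Both stars are present except with exponentially small probability. Given that they are, $(J_{h_1},J_{h_2})$ is exchangeable and independent of $X_1$. Hence

$$\mathbb ER_1=\frac23-\frac16\,\mathbb E\frac S{m+S}+O\big((2/3)^m\big).$$

Since $\mathbb ES\sim ci/2$ and $\mathbb ES^2=O(i^2)$, the bias is asymptotic to $-\frac c{12}m^{-2/3}$. The same term appears in $\mathbb Eq_1/\mathbb E(q_1+q_2)$, so it is also present in the Taylor approximation.

**Example 7.4 (Bias from truncation).** Take $c=0$, $p_j\propto j^{-2}$ and any sparse sequence. The regression cut-off $K$ of [KO] is at most the number of distinct degrees. The hub degrees sum to $m$, so

$$K\le N:=d+1+\lceil\sqrt{2m}\,\rceil=o(m).$$

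Put $Y=\sum_{j>N}X_j$ and $\tau=\sum_{j>N}p_j$, which has order $1/N$. With the convention $0/0=0$,

$$\mathbb E\frac{q_1}{q_1+\dots+q_K}\ge\mathbb E\Big[\frac{X_1}m\Big(1+\frac Ym\Big)\Big]=p_1+\Big(1-\frac1m\Big)p_1\tau .$$

Since $m\tau\to\infty$, the bias is not $O(1/m)$.

## 8 Conclusions

In a sparse mixture, every degree divided by $m$ is uniformly close to the weight of its node. The Order Preserving Property holds as soon as this error is below half the relevant gap between weights. The only fact about the dense part used in the proof is that it is a simple graph on $d$ nodes. The theorem therefore remains true when any such graph replaces $\mathbb G(d,W)$.

## References

Andreis, L., Avena, L., Hazra, R. S. and Matteini, E. (2026). Inhomogeneous random graphs: how heavy tails reshape connectivity. arXiv:2610.29564.

Canonne, C. L. (2020). A short note on learning discrete distributions. arXiv:2002.11457.

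Holden, R. and Ruiz, L. (2026). Spectral convergence of sparse bipartite graphs via the line-graphon. arXiv:2611.08246.

Janson, S. (2016). Graph limits and hereditary properties. *European Journal of Combinatorics* 52, 321–337.

Kandanaarachchi, S. and Ong, C. S. (2024). Graphons of line graphs. arXiv:2409.01656.

[KO] Kandanaarachchi, S. and Ong, C. S. (2025). Graphon mixtures. arXiv:2505.13864. Also in *AISTATS 2026*, PMLR 300, 514–522. Statement numbers refer to the arXiv version.

Kingman, J. F. C. (1978). The representation of partition structures. *Journal of the London Mathematical Society* (2) 18, 374–380.

Kučera, L. (1995). Expected complexity of graph partitioning problems. *Discrete Applied Mathematics* 57, 193–212.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Mitzenmacher, M. and Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.

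Waggoner, B. (2015). $\ell_p$ testing and learning of discrete distributions. *ITCS 2015*. arXiv:1412.2314.

## Appendix A. Proof of the Order Preserving Property

**Proof of Lemma 4.1.** Before the join, $h_j$ has degree $X_j$ and every non-hub has degree at most $d$. The join adds at most $B$ to each degree. This gives (1).

Each $X_j$ is binomial with parameters $m$ and $p_j$, so

$$\mathbb EA^2\le\sum_j\operatorname{Var}X_j\le\sum_jmp_j=m .$$

Markov's inequality gives $P(A\ge t)\le m/t^2$.

Now condition on the two parts, and put $r=\lceil t\rceil$. If $B\ge t$, then some $r$ new edges share a node. We have $\sum_v\pi_v=2$, and $\pi_v\le2/d$ because $n_s\ge m\ge d$. Using $M\le cd^2/2$ and $r\ge6cd$,

$$P(B\ge t)\le\binom Mr\sum_v\pi_v^{\,r}\le\Big(\frac{eM}r\Big)^r\,2\Big(\frac2d\Big)^{r-1}\le d\Big(\frac{ecd}r\Big)^r\le d\,2^{-t}.\qquad\blacksquare$$

**Proof of Theorem 4.2.** Put $t=\gamma m/6$. By hypothesis, $d\le t\le m$ and $t\ge6cd$. By (2), we have $A<t$ and $B<t$ with probability at least the right side of (3). On that event, $2\Delta<\gamma m$.

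Let $u$ and $v$ be nodes with $w(u)\ge p_k$ and $w(v)<w(u)$. Their weights differ by at least $\gamma$, so (1) gives

$$\deg u-\deg v\ge\gamma m-2\Delta>0 .$$

Sorting by degree therefore puts the hubs of weight at least $p_k$ first, in decreasing order of weight. Thus $\mathcal O_k$ occurs, which proves (3).

Along a sparse sequence, (3) applies to all but finitely many graphs. Hence $P(\mathcal O_k)\ge1-c_1/m$ throughout, for a large enough constant $c_1$. When $m\ge c_1$, this is at least the right side of (4) for any $c_2,c_3>0$. For the finitely many graphs with $m<c_1$, that right side is negative once $c_2,c_3$ are chosen large (for odd $k$) or small (for even $k$). $\blacksquare$

## Appendix B. The exponential bound and degree prediction

A bound like Proposition 4.3 also follows from the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). We give a direct argument.

**Proof of Proposition 4.3.** Put $\lambda=t/(2m)\le1$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the binomial moment generating function and convexity give

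$$\mathbb E e^{\pm\lambda(X_j-mp_j)}\le e^{mp_j\lambda^2}\le1+p_j\big(e^{m\lambda^2}-1\big).$$

Summing over $j$,

$$\mathbb E\cosh(\lambda A)-1\le\sum_j\big(\mathbb E\cosh(\lambda(X_j-mp_j))-1\big)\le e^{m\lambda^2}-1 .$$

Markov's inequality gives $P(A\ge t)\le2e^{m\lambda^2-\lambda t}=2e^{-t^2/(4m)}$. For the second claim, use this with $t=\gamma m/6$ in the proof of Theorem 4.2. $\blacksquare$

**Proof of Corollary 4.4.** The number of stars is $n-m-d$. Its expectation, divided by $m$, is at most $\sum_j\min(1/m,p_j)$, which tends to zero by dominated convergence. So $n/m\to1$ in probability.

By (1), the nodes $h_1,\dots,h_r$ have degree at least $mp_r-\Delta$, and all nodes other than $h_1,\dots,h_{r-1}$ have degree at most $mp_r+\Delta$. Hence $|D_r-mp_r|\le\Delta$. By (2), $A=O_P(\sqrt m)$ and $B=O_P(d)$. This proves (5).

A new edge contains a given hub with probability at most $2/m$, so

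$$\mathbb Eq_j-mp_j=\mathbb EJ_{h_j}\in[0,\;cd^2/m]. \tag{7}$$

Finally, $D_\ell n'/(nm')=\rho D_\ell/m$. Inequality (6) follows from (5) for $G$, (7) for $G'$, and the triangle inequality. $\blacksquare$

## Appendix C. Estimating $U$ with finitely many partitions

**Proof of Proposition 5.1.** Put $L=6c+1$ and $L'=\max(L+1,\xi)$. By (2) and Proposition 4.3, the probabilities of $B\ge Ld$ and of $A\ge p_km/2$ are summable along the sequence. By the Borel–Cantelli lemma, almost surely neither event occurs for late graphs. Since $d/m\to0$, we eventually have

$$D_r^*\in[p_km/2,\;2m]\quad(r\le k),\qquad D_r^*\in[\xi d,\;L'd]\quad(r>k).$$

For $r\ne k$, the ratio $D_r^*/D_{r+1}^*$ is at most $\max(4/p_k,L'/\xi)$. For $r=k$, it is at least $p_km/(2L'd)$, which tends to infinity. $\blacksquare$

**Proof of Proposition 5.2.** Put $S=\sum_{\ell\le k}J_{h_\ell}$, so that $R_j=(X_j+J_{h_j})/(m+S)$. Then

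$$\Big|R_j-\frac{X_j}m\Big|=\frac{|J_{h_j}-SX_j/m|}{m+S}\le\frac Sm ,$$

and (7) gives the bias bound.

On the convex region $0\le x\le y$, $y\ge m$, both partial derivatives of $x/y$ have absolute value at most $1/m$. Compare $(q_j,m+S)$ with an independent copy, using $\operatorname{Var}Z=\frac12\mathbb E(Z-Z')^2$. This gives, for standard deviations,

$$m\operatorname{sd}(R_j)\le\operatorname{sd}(q_j)+\operatorname{sd}(S)\le\sqrt m+2\sum_{\ell\le k}\operatorname{sd}(J_{h_\ell}).$$

It remains to show that $\operatorname{Var}J_{h_\ell}=O(m)$. Given the two parts, $J_{h_\ell}$ is binomial with parameters $M$ and $\pi=a_2\mathbf 1\{X_\ell\ge1\}/n_s\le2/m$. The variables $M$ and $\pi$ are independent, so

$$\operatorname{Var}J_{h_\ell}\le\mathbb E[M\pi]+\operatorname{Var}(M)\,\mathbb E\pi^2+(\mathbb EM)^2\operatorname{Var}\pi .$$

In $\mathbb G(d,W)$, the edge indicators of disjoint pairs are independent, so $\operatorname{Var}M=O(d^3)$. Also $\pi=a_2/(m+k)$ unless a star is missing, which has probability at most $ke^{-mp_k}$. The three terms are therefore $O(d^2/m)$, $O(d^3/m^2)$ and $O(d^4e^{-mp_k})$. Each is $O(m)$. $\blacksquare$

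## Appendix D. Estimating $U$ with infinitely many partitions

**Proof of Proposition 6.1.** Limits of random variables here are in probability. Put $T=D_1+\dots+D_{\hat k}$. The degrees sum to at least $2m$, and $2m\ge n$ with probability tending to one. On that event, for any fixed $r$, considering the cases $\hat k\le r$ and $\hat k>r$ gives

$$n\le T\le\max\big(D_1+\dots+D_r,\;n+D_{r+1}\big).$$

After division by $m$, the two bounds tend to $1$ and $1+p_{r+1}$ by Corollary 4.4. Since $r$ is arbitrary, $T/m\to1$.

Suppose that $p_j>0$. Then $(D_1+\dots+D_{j-1})/n\to p_1+\dots+p_{j-1}<1$, so $\hat k\ge j$ with probability tending to one. Hence $\hat p_j\to p_j$.

We finish as in Scheffé's lemma. Both $\hat{\mathbf p}$ and $\mathbf p$ sum to one, so

$$\mathbb E\sum_j|\hat p_j-p_j|=2\sum_j\mathbb E(p_j-\hat p_j)_+ .$$

The $j$th expectation on the right is at most $p_j$ and tends to zero. Dominated convergence completes the proof. $\blacksquare$
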